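# The Sharp Dwell Time Exponent for Fully Actuated Path Following with Intermittent State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that follows a path through a feedback-denied region must ordinarily return for measurements before its error exceeds a tolerance. This paper determines the exponent that governs the longest stay any controller can guarantee. The system is fully actuated, with a known Lipschitz drift, an unconstrained input, and a disturbance bounded by $\bar d$. The agent must stay in a tube that avoids the feedback region, except during interruptions of bounded length, and the feedback region has nonempty interior. Let $\lambda_*$ be the least uniform growth rate of a linear system formed from convex combinations of the drift's Jacobians in the tube. If $\lambda_*>0$, the optimal dwell time is $(1+o(1))\ln(1/\bar d)/\lambda_*$ as $\bar d\to0$. The path can be followed forever without feedback, for some $\bar d>0$, if and only if $\lambda_*<0$. Sufficiency follows by adding an oscillating offset to the reference of a switched observer and predictor. Necessity follows from an explicit inequality, valid for every $\bar d>0$ and every deterministic causal controller. No periodicity or hyperbolicity is assumed.

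## I. Introduction

When measurements are available in only part of the state space, a task located elsewhere must be performed by prediction. Disturbances degrade the prediction, so the task is interrupted from time to time to recover the state. The main design quantity is the time that can safely pass between interruptions.

Chen, Bell, Deptula, and Dixon [1] formulated this problem as a switched system, with an observer inside the feedback region and a predictor outside it. Their main theorem bounds the errors under minimum and maximum dwell time conditions. For a drift with Lipschitz constant $c$ and a small disturbance bound $\bar d$, it permits at most $(1+o(1))\ln(1/\bar d)/(c+\frac12)$ time units without feedback.

Later work relaxes the return requirement by using the geometry of the feedback region [2], updates the dwell time from collected measurements [3], or learns unknown parameters while feedback is available [4]. These results give sufficient conditions for particular designs. This paper keeps the known model of [1] and asks for the best dwell time over all controllers.

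Oscillatory inputs can change the stability of a nonlinear system without measurements, as in dither and vibrational control [5], [6]. That idea is used here to steer the error toward the slowest growth available within the tracking tolerance. The resulting rate $\lambda_*$ is a time-varying, continuous-time version of the lower spectral radius of Gurvits [7].

The main difficulty is to show that no controller does better. The tolerance stays fixed as $\bar d\to0$, so linearization about one trajectory is insufficient: nearby solutions may separate exponentially and then fold back inside the tube. Volume estimates in unstable directions give information bounds in related problems, such as invariance entropy on hyperbolic control sets [8], but no hyperbolic splitting is available here. The proof combines a volume estimate with a mechanism of Bochi and Viana [9] and Bochi and Morris [10], who lower the growth of a matrix product by sending a fast direction into a slow one. Their arguments perturb the matrices, and such perturbations can lower the growth rate discontinuously [10]. The argument here uses only the given matrices.

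For a fully actuated system with known Lipschitz drift and unconstrained input, three results are obtained. Theorem 1 improves the main theorem of [1] by replacing the rate $c+\frac12$ with any nonzero $\lambda>\lambda_*$, where $\lambda_*\le c$, when the disturbance is small. It also gives a strictly weaker maximum dwell time condition for every disturbance level. Theorem 2 gives a necessary condition for all deterministic causal controllers, when the tube avoids the feedback region and interruptions have bounded length. Theorem 3 shows that the two rates agree. To the best of our knowledge, this is the first converse for the problem that matches the achievable rate for each individual drift and desired trajectory.

Sections II and III give the model and the objective. Section IV constructs the controller, Section V proves the sufficient and necessary conditions, and Section VI combines them through a switching trajectory. Section VII contains examples. The lemma behind the converse is proved in the Appendix.

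## II. System Model

As in [1], the agent obeys
$$\dot x(t)=f(x(t),t)+v(t)+d(t),\qquad t\ge0, \tag{1}$$
where $x(t)\in\mathbb R^n$. The input $v$ is locally integrable and has no magnitude constraint. The disturbance $d$ is any measurable function with $\|d(t)\|\le\bar d$, where $\bar d>0$ is known.

**Assumption 1.** The drift $f$ is known and continuous, and $\|f(x,t)-f(x',t)\|\le c\|x-x'\|$ for some $c>0$ and all $x,x',t$.

Norms are Euclidean or induced by the Euclidean norm, and $B_r$ is the closed ball of radius $r$ about the origin. Write $s^+=\max(s,0)$ and $\ln^+s=\ln\max(s,1)$.

## III. State Estimate and Control Objective

The state is measured exactly when it lies in a known closed set $\mathcal F$. The path is given by a $C^1$ desired trajectory $x_d:[0,\infty)\to\mathbb R^n$, and the tolerance is $R>0$. The sets $x_d(t)+B_R$ form the *tube*.

**Assumption 2.** The set $\mathcal F$ has nonempty interior, $x(0)\in\mathcal F$, and $x_d(t)+B_R\subset\mathcal F^c$ for all $t$.

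A *controller* is any deterministic causal rule that uses the measurements, including their absence, to generate $v$ and to declare when path following is in progress. Discontinuous feedback in $\mathcal F$ is understood in the sense of Filippov. Each disturbance must determine a unique closed-loop solution on $[0,\infty)$.

**Definition 1.** Fix an allowance $\tau>0$ for interruptions. A controller *sustains* $T>0$ if the following hold for every disturbance.

1. At every declared time, $\|x(t)-x_d(t)\|\le R$.
2. The declared times contain intervals $(\alpha_i,\beta_i)$, $i=1,2,\dots$, with $\beta_i-\alpha_i\ge T$ and $0\le\alpha_{i+1}-\beta_i\le\tau$.

The *optimal dwell time* $T^*(\bar d)$ is the supremum of the values that some controller sustains.

The intervals may depend on the measurements. Gaps of length zero are allowed, so uninterrupted path following gives $T^*=\infty$.

The design below uses a state estimate $\hat x$, a $C^1$ switching trajectory $\bar x_d$ that moves between $\mathcal F$ and the path, and a $C^1$ offset $w$. Define
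$$e_1\triangleq\hat x-\bar x_d-w,\qquad e_2\triangleq x-\hat x,\qquad e\triangleq x-\bar x_d=w+e_1+e_2 .$$
The tracking objective is $\|e\|\le R$. Part of this tolerance is spent on $w$ in order to slow the growth of $e_2$.

## IV. Controller and Update Law Design

A switching signal $\sigma(t)\in\{a,u\}$ selects the observer ($a$), which requires measurements, or the predictor ($u$). For scalar gains $k_1>0$ and $k_2>c$, let
$$\dot{\hat x}=f(\hat x,t)+v+v_r,\qquad v=\dot{\bar x}_d+\dot w-f(\hat x,t)-k_1e_1-v_r, \tag{2}$$
where $v_r=k_2e_2+\bar d\,\mathrm{sgn}(e_2)$ in mode $a$ and $v_r=0$ in mode $u$. For $w=0$, this is the design of [1]. The errors satisfy
$$\dot e_1=-k_1e_1,\qquad \dot e_2=f(x,t)-f(\hat x,t)+d-v_r. \tag{3}$$
Filippov solutions are unique forward in time because $f$ is Lipschitz and $\mathrm{sgn}$ is monotone.

### A. The growth exponent

Let $F(y,t)\triangleq f(x_d(t)+y,t)-f(x_d(t),t)$. For $0<\eta<R/2$, let $F_\eta(y,t)$ be the mean of $F(\cdot,t)$ over $y+B_\eta$. Then $\|F_\eta-F\|\le c\eta$, and the Jacobian in $y$ satisfies $\|DF_\eta\|\le c$. Writing $DF_\eta$ as a boundary integral shows that it is continuous in $(y,t)$ and $(nc/\eta)$-Lipschitz in $y$. Define
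$$\mathcal A_\eta(t)\triangleq\operatorname{conv}\{DF_\eta(y,t):\|y\|\le R-2\eta\}.$$

Let $\mathcal S_\eta(t,s)$ be the set of transition matrices from time $s$ to time $t$ of the systems $\dot q=A(\cdot)q$, where $A$ is a measurable selection of $\mathcal A_\eta$. Set
$$N_\eta(L)\triangleq\sup_{s\ge0}\ \inf_{\Phi\in\mathcal S_\eta(s+L,s)}\|\Phi\|,\qquad
\lambda_*\triangleq\inf_{0<\eta<R/2}\ \inf_{L>0}\frac{\ln N_\eta(L)}{L}. \tag{4}$$
The number $\lambda_*\in[-c,c]$ depends only on $f$, $x_d$, and $R$.

**Remark 1.** Suppose $DF$ exists and is uniformly continuous in $y\in B_R$, uniformly in $t$. Then the smoothing can be omitted, and (4) can be evaluated with $\mathcal A_0(t)=\operatorname{conv}DF(B_R,t)$. Indeed, $\mathcal A_\eta(t)\subset\mathcal A_0(t)$, and their Hausdorff distance tends to zero uniformly in $t$. Hence $N_0(L)\le N_\eta(L)\to N_0(L)$. For $f(x,t)=Ax$, the exponent $\lambda_*$ is the largest real part of an eigenvalue of $A$.

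### B. The offset

**Lemma 1.** Let Assumption 1 hold and let $\lambda>\lambda_*$. There are $L>0$ and $0<\varepsilon\le\eta<R/2$ with the following property. For each $\bar d>0$ there is a $C^1$ function $w^*:[0,\infty)\to B_{R-\eta}$, vanishing near every multiple of $L$, such that the solutions of
$$\dot q=F(w^*+q,t)-F(w^*,t) \tag{5}$$
satisfy, for every integer $k\ge0$,
$$\|q(kL)\|\le\varepsilon\quad\Longrightarrow\quad\|q((k+1)L)\|\le e^{\lambda L}\|q(kL)\|+\bar d/c. \tag{6}$$

*Proof.* Choose $\eta$, $L$, and $N$ with $N_\eta(L)<N<e^{\lambda L}$. On $I=[kL,(k+1)L]$, choose a selection $A$ whose transition matrix has norm less than $N$. Carathéodory's theorem and measurable selection give
$$A(t)=\sum_{l=0}^{n^2}\mu_l(t)DF_\eta(y_l(t),t),$$
with measurable convex weights $\mu_l$ and measurable points $y_l(t)\in B_{R-2\eta}$.

Let $\pi_t$ be the mixture, with these weights, of the uniform distributions on $y_l(t)+B_\eta$. It is supported in $B_{R-\eta}$. The averaged field
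$$\bar F(q,t)=\int\big[F(y+q,t)-F(y,t)\big]\,d\pi_t(y)$$
satisfies $\|\bar F(q,t)\|\le c\|q\|$ and $\|\bar F(q,t)-A(t)q\|\le\frac{nc}{2\eta}\|q\|^2$. By variation of constants, its flow over $I$ sends $q_0$ to a point of norm at most
$$\Big(N+\frac{ncL}{2\eta}e^{2cL}\|q_0\|\Big)\|q_0\|.$$
Choose $\varepsilon\in(0,\eta]$ so that this is at most $e^{\lambda L}\|q_0\|$ on $B_\varepsilon$. The choice is independent of $k$ and $\bar d$.

The density theorem for relaxed controls [11, Ch. IV] provides measurable $w_m:I\to B_{R-\eta}$ such that
$$\int_I\varphi(w_m(t),t)\,dt\to\int_I\!\int\varphi(y,t)\,d\pi_t(y)\,dt$$
for every bounded $\varphi$ that is continuous in $y$ and measurable in $t$. Apply this along a solution of the averaged system, on each initial subinterval of $I$. Gronwall's inequality shows that the flow maps of (5) over $I$, with $w_m$ in place of $w^*$, converge pointwise to the averaged flow map. These maps are all $e^{cL}$-Lipschitz, so the convergence is uniform on $B_\varepsilon$.

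Take $m$ for which the error is below $\bar d/(2c)$. The flow map depends Lipschitz continuously on the offset in $L^1$. Thus $w_m$ can be replaced by a $C^1$ function with values in $B_{R-\eta}$ that vanishes near the ends of $I$, with total error at most $\bar d/c$. Joining these functions gives $w^*$. ∎

The intervals $[kL,(k+1)L]$ are called *cells*. The offset in (2) is selected as
$$w=\begin{cases}w^*,&\text{on each cell throughout which }\bar x_d=x_d,\\ 0,&\text{on all other cells.}\end{cases} \tag{7}$$

## V. Switched System Analysis

Let $\sigma=a$ on $[t_i^a,t_i^u)$ and $\sigma=u$ on $[t_i^u,t_{i+1}^a)$, with $t_1^a=0$ and finitely many switches in bounded time. Denote the lengths of these intervals by $\Delta t_i^a$ and $\Delta t_i^u$. Define
$$V\triangleq\|e_1\|+\|e_2\|,\qquad\lambda_s\triangleq\min(k_1,k_2-c),$$
and select a bound $V_M\in(0,R]$ and a threshold $V_T>0$.

### A. Sufficient conditions

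**Theorem 1.** Let Assumption 1 hold, and suppose
$$\Delta t_i^a\ge\frac1{\lambda_s}\ln^+\frac{V(t_i^a)}{V_T} \tag{8}$$
for every $i$. Then $V(t_i^u)\le V_T$. Moreover, $V(t)\le V_M$ and $\|e(t)\|\le R$ for all $t\ge t_1^u$ in each of the following cases.

**(a)** The offset is (7) for some nonzero $\lambda>\lambda_*$. In each interval of mode $u$, $\bar x_d=x_d$ on a subinterval that omits at most $\tau$ time units. For every $i$,
$$\begin{cases}\Delta t_i^u\le\dfrac1\lambda\ln\dfrac{b}{V(t_i^u)+\bar d/c},&\text{if }\lambda>0,\\[2mm] V(t_i^u)+\bar d/c\le b,&\text{if }\lambda<0.\end{cases} \tag{9}$$
The constant $b>0$, given in (12), is independent of $\bar d$, $V_T$, the gains, $\bar x_d$, and $\sigma$. If $\lambda<0$, then $\Delta t_i^u$ is unrestricted and may be infinite.

**(b)** The offset is zero, $\bar x_d$ is arbitrary, and for every $i$,
$$\Delta t_i^u\le\frac1c\ln\frac{cV_M+\bar d}{cV(t_i^u)+\bar d}. \tag{10}$$

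*Proof.* Since $e_2^T(d-\bar d\,\mathrm{sgn}(e_2))\le0$, (3) gives $\dot V\le-\lambda_sV$ almost everywhere in mode $a$. Hence (8) implies $V(t_i^u)\le V_T$, and it remains to bound $V$ in mode $u$. In that mode $\dot V\le cV+\bar d$, so
$$V(t)+\bar d/c\le e^{c(t-s)}\big(V(s)+\bar d/c\big),\qquad t_i^u\le s\le t\le t_{i+1}^a. \tag{11}$$
This proves (b).

For (a), take $L,\varepsilon,\eta$ from Lemma 1 and set
$$E=e^{c(\tau+L)},\qquad K_1=E\Big(1+\frac2{|e^{\lambda L}-1|}\Big),\qquad b=\frac{\min(\varepsilon,V_M)}{E(K_1+1)}. \tag{12}$$
Fix $i$ and let $r=V(t_i^u)+\bar d/c$. Let $s_0<s_1<\cdots$ be the endpoints of the complete cells in the subinterval on which $\bar x_d=x_d$. On these cells,
$$\dot e_2=F(w^*+e_1+e_2,t)-F(w^*+e_1,t)+d.$$
This is (5) with an additive perturbation of norm at most $\bar d+2c\|e_1\|\le2cr$. By (6) and Gronwall's inequality,
$$\|e_2(s_{k+1})\|\le e^{\lambda L}\|e_2(s_k)\|+2Er$$
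whenever $\|e_2(s_k)\|\le\varepsilon$. Also $s_0-t_i^u\le\tau+L$, so (11) gives $\|e_2(s_0)\|\le Er$. Summing the geometric series yields
$$\|e_2(s_k)\|\le K_1r\,e^{\lambda^+kL}.$$
By (9) and (12), the right side is at most $\varepsilon$. The recursion is therefore valid on every complete cell, by induction.

Each time $t\ge s_0$ in this interval of mode $u$ lies at most $\tau+L$ after some $s_k$. Since $\|e_1\|+\bar d/c\le r$, (11) gives
$$V(t)\le E(K_1+1)\,r\,e^{\lambda^+(t-t_i^u)}\le\min(\varepsilon,V_M).$$
If $t<s_0$, or if there is no complete cell, then $t-t_i^u\le\tau+2L$. In that case (11) gives $V(t)\le E^2r$, and the same bound holds. Since $V$ does not increase in mode $a$, the bound $V\le\min(\varepsilon,V_M)$ holds for all $t\ge t_1^u$. Finally, $\|e\|\le\|w\|+V\le R-\eta+\varepsilon\le R$. ∎

**Remark 2.** Let $V_\sigma=\frac12(\|e_1\|^2+\|e_2\|^2)$. For the guarantee $\|e\|\le R$, the maximum dwell time in [1, Thm. 1] is the time taken by
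$$\dot\rho=(c+\tfrac12)\rho+\bar d^2/\rho$$
to move from $2\sqrt{V_\sigma(t_i^u)}$ to $R$. Condition (10) with $V_M=R$ allows the time taken by $\dot\rho=c\rho+\bar d$ to move from $V(t_i^u)$ to $R$. Since $V\le2\sqrt{V_\sigma}$ and $\rho/2+\bar d^2/\rho>\bar d$, (10) is strictly weaker whenever the former time is positive. Part (b) is a standard comparison estimate. The change of rate from $c$ to $\lambda_*$ comes from part (a).

### B. A necessary condition

Define
$$T_c\triangleq\frac1c\ln\Big(1+\frac{cR}{\bar d}\Big).$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\bar d,\tau>0$. If any controller sustains $T$, then
$$(\lambda_*R+\bar d)(T+\tau)\le(cR+\bar d)(T_c+\tau). \tag{13}$$

The proof uses the following lemma, established in the Appendix.

**Lemma 2.** Let $\mathcal P_1,\mathcal P_2,\dots$ be compact sets of invertible $n\times n$ matrices whose norms and inverse norms are uniformly bounded. Suppose there are $C^1$ maps $\psi_i:\mathbb R^n\to\mathbb R^n$ with $\psi_i(B_1)\subset B_1$ such that
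$$D\psi_i(p)\in\mathcal P_i,\qquad\psi_i(p)-\psi_i(p')\in\mathcal P_i(p-p')\qquad\text{for all }p,p'\in B_1. \tag{14}$$
Then for every $\epsilon>0$ there is $C$ such that
$$\min\{\|P\|:P\in\mathcal P_{i+k-1}\cdots\mathcal P_i\}\le Ce^{\epsilon k}\qquad\text{for all }i,k\ge1.$$

Condition (14) immediately gives, for each direction, a product that does not expand that direction. The lemma gives a single product that controls all directions.

*Proof of Theorem 2.* Since $\lambda_*\le c$, (13) holds if $T\le T_c$. Assume $T>T_c$. Choose $\delta\in(0,\bar d)$ close enough to $\bar d$ that $T_\delta\triangleq c^{-1}\ln(1+cR/\delta)<T$.

*Step 1: Open-loop windows.* Run the controller with $d=0$. This produces a state $x^0$, an input $v^0$, and intervals $(\alpha_i,\beta_i)$. After subdividing long intervals, their lengths satisfy $T_i\in[T,2T]$ and their gaps satisfy $\tau_i\in[0,\tau]$.

Now apply any disturbance supported in $[\alpha_i,\beta_i]$. Until the state next enters $\mathcal F$, the controller has the same information as in the undisturbed run. It therefore gives the same input and declaration. A first entry into $\mathcal F$ during $[\alpha_i,\beta_i]$ would, by continuity, occur inside the tube, which contradicts Assumption 2. Hence, with $u^0=v^0+f(x_d,t)-\dot x_d$, every solution of
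$$\dot y=F(y,t)+u^0+d,\qquad y(\alpha_i)=x^0(\alpha_i)-x_d(\alpha_i),\qquad\|d\|\le\bar d, \tag{15}$$
stays in $B_R$ on $[\alpha_i,\beta_i]$.

*Step 2: Smoothing.* Put $\vartheta=1-2\eta/R$ and $G(y,t)=\vartheta^{-1}F_\eta(\vartheta y,t)$. Then $G$ is $c$-Lipschitz in $y$, and $DG(y,t)\in\mathcal A_\eta(t)$ for $y\in B_R$. As $\eta\to0$, $G\to F$ uniformly on $B_{2R}\times[0,\infty)$. Fix $\eta$ so that the difference there is at most $(\bar d-\delta)/2$.

Every absolutely continuous $y$ with the initial value in (15) and
$$\|\dot y-G(y,t)-u^0\|\le\delta\max(1,\|y\|/R) \tag{16}$$
stays in $B_R$ on the window. To see this, choose $R'\in(R,2R]$ with $\delta R'/R\le(\bar d+\delta)/2$. Until $\|y\|$ reaches $R'$, the curve solves (15) for an admissible disturbance and so lies in $B_R$. It therefore never reaches $R'$.

*Step 3: A ball of solutions.* In this step, measure time from $\alpha_i$. Let $\bar y$ solve $\dot{\bar y}=G(\bar y,t)+u^0$ with the initial value in (15). Set
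$$\rho(t)=\frac\delta c(e^{ct}-1),\qquad\rho_-(t)=e^{-ct}\rho(t),$$
so that $\dot\rho=c\rho+\delta$, $\rho(T_\delta)=R$, and $\dot\rho_-+c\rho_-=\delta$.

Fix $h\in(0,T_\delta)$. For $p\in\mathbb R^n$, define $y_p=\bar y+\rho_-p$ on $[0,h]$, and continue it by
$$\dot y_p=G(y_p,t)+u^0+\begin{cases}\dfrac{\delta}{\rho(t)}(y_p-\bar y),&h\le t<T_\delta,\\[2mm]\dfrac\delta Ry_p,&T_\delta\le t\le T_i.\end{cases}$$

Let $p\in B_1$. On $[0,h]$, the left side of (16) is at most $\dot\rho_-+c\rho_-=\delta$. On $[h,T_\delta]$, the distance $\|y_p-\bar y\|$ grows at relative rate at most $c+\delta/\rho=\dot\rho/\rho$, so it remains at most $\rho$. Thus (16) holds on the whole window, and $y_p$ stays in $B_R$.

For $p,p'\in B_1$ and $t\ge h$, the difference $y_p-y_{p'}$ solves $\dot q=(A(t)+\gamma(t)I)q$. Here $\gamma=\delta/\rho$ before $T_\delta$ and $\gamma=\delta/R$ afterward. The matrix $A(t)$ is the mean of $DG(\cdot,t)$ along the segment joining the two solutions. That segment lies in $B_R$, so $A(t)\in\mathcal A_\eta(t)$. The derivative of $y_p$ with respect to $p$ solves an equation of the same form.

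Consequently, $p\mapsto y_p(T_i)/R$ satisfies (14) with transition matrices of selections of $\mathcal A_\eta$, multiplied by the scalar
$$\frac{\rho_-(h)}R\exp\int_h^{T_i}\gamma\,dt=\exp\Big(-cT_\delta+\frac\delta R(T_i-T_\delta)\Big). \tag{17}$$
The equality follows from $\delta/\rho=\dot\rho/\rho-c$.

*Step 4: Joining the windows.* Return to absolute time and put $s_i=\alpha_i+h$. Choose any $\Phi_i\in\mathcal S_\eta(s_{i+1},\beta_i)$. Its norm is at most $e^{c(\tau_i+h)}$, so
$$\psi_i(p)\triangleq e^{-c(\tau_i+h)}\Phi_i\,y_p(\beta_i)/R$$
is a $C^1$ map that sends $B_1$ into itself. By (17), it satisfies (14) with $\mathcal P_i=e^{-\kappa_i}\overline{\mathcal S_\eta(s_{i+1},s_i)}$, where
$$\kappa_i=\Big(c+\frac\delta R\Big)(T_\delta+\tau_i)-\frac\delta R(T_i+\tau_i)+ch.$$
Since $s_{i+1}-s_i=T_i+\tau_i\in[T,2T+\tau]$, these sets have the uniform bounds required in Lemma 2. Since $T_\delta<T$,
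$$\frac{\kappa_i}{s_{i+1}-s_i}\le\kappa\triangleq\Big(c+\frac\delta R\Big)\frac{T_\delta+\tau}{T+\tau}-\frac\delta R+\frac{ch}T.$$

Lemma 2 now gives, for all $i$ and $k$,
$$\inf\{\|\Phi\|:\Phi\in\mathcal S_\eta(s_{i+k},s_i)\}\le Ce^{(\kappa+\epsilon/T)(s_{i+k}-s_i)}.$$
Every long interval consists of some $[s_i,s_{i+k}]$ and two end pieces of uniformly bounded length. Hence $N_\eta(L)\le C'e^{(\kappa+\epsilon/T)L}$, with $C'$ independent of $L$, and $\lambda_*\le\kappa+\epsilon/T$. Letting $\epsilon\to0$, $h\to0$, and $\delta\to\bar d$ gives (13). ∎

## VI. Switching Trajectory Design

The conditions of Theorem 1 must be realized by a trajectory that brings the actual state back to $\mathcal F$. The following construction uses the cushion and smooth transition ideas of [1].

Choose $x_{\mathcal F}$ and $V_M\in(0,R]$ so that $x_{\mathcal F}+B_{V_M}$ lies in the interior of $\mathcal F$, and choose $\tau'\in(0,\tau/3]$. Let
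$$\bar x_d(t)=x_{\mathcal F}+S(t)\big(x_d(t)-x_{\mathcal F}\big),$$
where the $C^1$ function $S$ repeats four phases:

1. It rises from $0$ to $1$ in time $\tau'$.
2. It equals $1$ for time $T$, during which path following is declared.
3. It falls to $0$ in time $\tau'$.
4. It equals $0$ for time $\tau'$.

The observer is used in phase 4 and the predictor in the other phases. For the first departure, replace $x_{\mathcal F}$ by $x(0)$ and set $\hat x(0)=x(0)$, so that $t_1^u=0$ and $V(0)=0$. Select the gains so that $\lambda_s\tau'\ge\ln^+(V_M/V_T)$.

Suppose $\Delta t_i^u=T+2\tau'$ satisfies (9) or (10), according to the offset used, with $V_T$ in place of $V(t_i^u)$. If a cycle starts with $V\le V_T$, the estimates of Theorem 1 give $V\le V_M$ through phase 3. In phase 4, $w=0$ because $x_{\mathcal F}\ne x_d(t)$, and hence $\|x-x_{\mathcal F}\|\le V$. The state starts this phase in $x_{\mathcal F}+B_{V_M}$ and stays there because the observer does not increase $V$. Measurements are thus available throughout the phase, and the next cycle starts with $V\le V_T$. By induction, the controller sustains $T$.

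**Theorem 3.** Let Assumptions 1 and 2 hold, and fix $\tau>0$. Then
$$\lim_{\bar d\to0}\frac{\ln(1/\bar d)}{T^*(\bar d)}=\max(\lambda_*,0).$$
More precisely:

1. If $\lambda_*>0$, then $T^*(\bar d)=(1+o(1))\ln(1/\bar d)/\lambda_*$.
2. If $\lambda_*=0$, then $T^*(\bar d)$ is finite for every $\bar d>0$, and $T^*(\bar d)/\ln(1/\bar d)\to\infty$.
3. If $\lambda_*<0$, then for all sufficiently small $\bar d$ the agent can enter the tube and remain there forever without further measurements.
4. If $\lambda_*=c$ and the interior of $\mathcal F$ contains a closed ball of radius $R$, then $T^*(\bar d)=T_c$ for every $\bar d>0$.

*Proof.* Take $V_T=\bar d/c$. For each $\lambda>\max(\lambda_*,0)$, the construction and (9) give, for small $\bar d$,
$$T^*(\bar d)\ge\frac1\lambda\ln\frac{bc}{2\bar d}-\tau,$$
where $b$ is independent of $\bar d$. If $\lambda_*\ge0$, Theorem 2 gives
$$T^*(\bar d)\le\frac{cR+\bar d}{\lambda_*R+\bar d}(T_c+\tau)-\tau<\infty.$$
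For $\lambda_*>0$, the right side is $\lambda_*^{-1}\ln(1/\bar d)+O(1)$. Letting $\bar d\to0$ and then $\lambda\downarrow\lambda_*$ proves the first two claims.

If $\lambda_*<0$, choose $\lambda\in(\lambda_*,0)$ and never end phase 2. Since $V(0)=0$, (9) holds whenever $\bar d\le bc$. This proves the third claim.

For the last claim, (13) gives $T^*\le T_c$. The reverse inequality follows from (10) with $V_M=R$, by letting $V_T$ and $\tau'$ tend to zero. ∎

**Remark 3.** The offset in Lemma 1 may oscillate rapidly, and both it and the gains are chosen for the given $\bar d$. No input bound uniform in $\bar d$ is claimed. Theorem 2 remains valid under any input constraint, since a constraint only reduces the set of controllers.

## VII. Examples

### A. The system simulated in [1]

Here $n=3$ and $f(x)=0.5x$. The path has radius $2$, the feedback region has radius $1$, and $R=0.9$. A bound of $0.06$ on each disturbance component gives $\bar d=0.06\sqrt3$. Even with zero error at departure, the condition of [1] allows at most
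$$\frac1{2c+1}\ln\Big(1+\frac{(2c+1)R^2}{2\bar d^2}\Big)=\tfrac12\ln76\approx2.17\text{ s}.$$
Since $\lambda_*=c=0.5$, Theorem 3 gives the exact optimum for the disturbance class $\|d\|\le\bar d$:
$$T^*=2\ln(1+0.45/\bar d)\approx3.35\text{ s}.$$

### B. A system that needs the offset

Let $n=2$ and $x_d(t)=(p(t),0)$, where $p$ is $C^1$ and periodic. Let $\mathcal F$ satisfy Assumption 2. Near the tube, take
$$f(x)=a_0x+e^{x_1}\begin{bmatrix}\cos x_2\\-\sin x_2\end{bmatrix},\qquad
Df(x)=a_0I+e^{x_1}\begin{bmatrix}\cos x_2&-\sin x_2\\-\sin x_2&-\cos x_2\end{bmatrix},$$
and extend $f$ to a globally Lipschitz function. Let $\mu$ be the time average of $e^{p(t)}$, and let $m=\big(\min_{\|y\|\le R}e^{y_1}\cos y_2\big)^+$. Then
$$\lambda_*=a_0+m\mu. \tag{18}$$

To prove (18), use Remark 1. Choose $y\in B_R$ with $e^{y_1}\cos y_2=m$. The mean of the Jacobians at the offsets $(y_1,\pm y_2)$ is $a_0I+me^{p(t)}\operatorname{diag}(1,-1)$, which gives the upper bound. If $m=0$, the lower bound follows because every matrix in $\mathcal A_0(t)$ has trace $2a_0$. If $m>0$, it follows because every selection satisfies
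$$\frac d{dt}(q_1^2-q_2^2)\ge2\big(a_0+me^{p(t)}\big)(q_1^2-q_2^2).$$

Now start the predictor of [1] on the path with zero errors, and apply $d=(\bar d,0)$. The error is $(q,0)$, where
$$\dot q=a_0q+e^{p(t)}(e^q-1)+\bar d\ge(a_0+e^{p(t)})q+\bar d.$$
If $a_0+\mu>0$, the state leaves the tube within time $\ln(1/\bar d)/(a_0+\mu)+O(1)$. No sharper analysis of that controller can remove this limit.

For $R\ge\pi/2$, however, (18) gives $\lambda_*=a_0$. If $a_0>0$, the offset lengthens the dwell time by an asymptotic factor of at least $1+\mu/a_0$, which can be arbitrarily large. If $a_0=-1$, $R=2$, and $p(t)=4+\sin t$, then every Jacobian in the tube has a positive eigenvalue. Nevertheless $\lambda_*=-1$, and for small $\bar d$ the agent never needs to return.

## VIII. Conclusion

For a fully actuated agent with known Lipschitz drift and unconstrained input, the exponent $\lambda_*$ governs how long a path in a feedback-denied tube can be followed under small disturbances. Its sign decides whether returns are needed. When it is positive, its reciprocal is the optimal coefficient of $\ln(1/\bar d)$. The lower-order terms, the exact growth when $\lambda_*=0$, and the optimal rate under input constraints or an unknown drift are not determined here.

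## Appendix: Proof of Lemma 2

The proof uses Kingman's subadditive ergodic theorem, the two-sided Oseledets theorem and its form for exterior powers [12, Chs. 3 and 5], and standard measurable selection theorems [13, Ch. 18]. It also uses the semi-uniform subadditive ergodic theorem of Schreiber and of Sturman and Stark, in the following form [14, Thm. A.3]. If $\theta$ is a continuous map of a compact metric space and the continuous functions $a_m$ satisfy $a_{m+k}\le a_m\circ\theta^k+a_k$, then
$$\lim_{m\to\infty}\frac1m\max a_m=\sup_{\nu\text{ ergodic}}\ \inf_m\frac1m\int a_m\,d\nu. \tag{19}$$

A matrix $g$ acts on $H_j=\wedge^j\mathbb R^n$ by $\wedge^jg$, and this action is written $gx$. A *minor* is a function
$$\Delta(g)=\det(U^TgU'),$$
where $U$ and $U'$ are $n\times j$ matrices with orthonormal columns and $1\le j\le n$. Equivalently, $\Delta(g)=\langle y,gx\rangle$ for unit decomposable vectors $x,y\in H_j$.

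Put $C_n=2\cdot4^n\cdot2^{n/2}$. A *witness* for a compact matrix set $\mathcal S$ is an element $g\in\mathcal S$ such that $|\Delta(g)|\le C_n$ for every minor $\Delta$ with no zero on $\mathcal S$.

*Step 1: Every product $\mathcal S=\mathcal P_{i+k-1}\cdots\mathcal P_i$ has a witness.* The composition $\psi=\psi_{i+k-1}\circ\cdots\circ\psi_i$ maps $B_1$ into itself and satisfies (14) with $\mathcal S$.

Let $\Delta$ have no zero on $\mathcal S$. For $z$ orthogonal to the columns of $U'$, consider $\xi\mapsto U^T\psi(z+U'\xi)$ on the set where $z+U'\xi\in B_1$. The difference of its values at $\xi$ and $\xi'$ is $U^TgU'(\xi-\xi')$ for some $g\in\mathcal S$. The map is therefore injective, and its image lies in the unit ball of $\mathbb R^j$. Let $\mathrm v_j$ be the volume of that ball, with $\mathrm v_0=1$. Changing variables and integrating over $z$ gives
$$\int_{B_1}|\Delta(D\psi(p))|\,dp\le\mathrm v_j\mathrm v_{n-j}\le2^{n/2}\mathrm v_n. \tag{20}$$

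The minors with no zero on $\mathcal S$ include the determinant. They form a bounded set spanning a space of dimension $J\le\sum_j\binom nj^2\le4^n$. Choose a basis $\Delta_1,\dots,\Delta_J$ from this set whose determinant, in fixed coordinates on the span, has at least half the supremal absolute value. By Cramer's rule, every member of the set is a combination of this basis with coefficients of absolute value at most $2$. By (20), some $p\in B_1$ satisfies $\sum_l|\Delta_l(D\psi(p))|\le J2^{n/2}$. Then $D\psi(p)$ is a witness.

*Step 2: Reduction to an ergodic measure.* Choose $B>0$ so that all $\mathcal P_i$ lie in $\mathcal G=\{g:\|g\|,\|g^{-1}\|\le e^B\}$. Let $\Omega$ consist of the two-sided sequences $\omega=(\omega_i)$ of nonempty compact subsets of $\mathcal G$ for which every finite product of consecutive terms has a witness. Give $\Omega$ the product of the Hausdorff topologies, and let $\theta$ be the shift.

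A minor with no zero on a compact set has no zero on nearby compact sets. Hence a limit of witnesses is a witness for the limit set. It follows that $\Omega$ is compact and contains every two-sided limit of shifts of $(\mathcal P_i)$. It also follows that a witness $g_m(\omega)$ for
$$\mathcal S_m(\omega)\triangleq\omega_{m-1}\cdots\omega_0$$
can be selected measurably. Put $\mathcal S_0=\{I\}$.

The functions $a_m(\omega)=\min_{g\in\mathcal S_m(\omega)}\ln\|g\|$ are continuous and subadditive. It suffices to prove, for each ergodic probability measure $\nu$ on $\Omega$, that
$$\lim_{m\to\infty}a_m/m\le0\qquad\nu\text{-almost everywhere}. \tag{21}$$
Indeed, for each $\epsilon>0$, (19) then gives an $m$ with $\max_\Omega a_m<\epsilon m$. By compactness, $\mathcal P_{i+m-1}\cdots\mathcal P_i$ contains a matrix of norm at most $e^{\epsilon m}$ for every sufficiently large $i$. Multiplying such matrices proves the lemma, with the remaining factors absorbed into $C$.

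Fix an ergodic $\nu$. Invariant null sets are discarded below without further mention.

*Step 3: Irreducible factors.* An *invariant field* is a measurable family of subspaces $W(\omega)\subset H_j$ such that $gW(\omega)\subset W(\theta\omega)$ for all $g\in\omega_0$. Its dimension does not decrease along orbits. By ergodicity the dimension is constant, so the inclusions are equalities.

For each $j$, fix a maximal chain of invariant fields
$$0=W_0\subsetneq W_1\subsetneq\cdots\subsetneq H_j.$$
Call the quotients $Q=W_l/W_{l-1}$ *factors*. For $g\in\mathcal S_m(\omega)$, let $\|g\|_Q$ be the norm of the induced map $Q(\omega)\to Q(\theta^m\omega)$. This norm is submultiplicative and lies between $e^{-nBm}$ and $e^{nBm}$.

A factor is *tame* if
$$\frac1m\int\ln^+\|g_m(\omega)\|_Q\,d\nu\to0.$$
The factor $H_n$ is tame, since $|\det g_m|\le C_n$.

*Step 4: A nearly optimal cocycle.* Fix $\epsilon>0$ and put $K=(2n^2B+\epsilon)/\epsilon$. For $g\in\mathcal S_m(\omega)$, define
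$$\Psi(g)=\sum_{j=1}^n\ln\|\wedge^jg\|+K\sum_{Q\text{ tame}}\ln^+\|g\|_Q,\qquad\phi_m(\omega)=\min_{g\in\mathcal S_m(\omega)}\Psi(g).$$
The functions $\phi_m$ are measurable and subadditive, and $\phi_m/m$ is uniformly bounded. By Kingman's theorem, $\phi_m/m$ converges almost everywhere and in $L^1$ to a constant $\Gamma$. Testing the minimum with $g_m$ gives $\Gamma\le n^2B$.

Choose $k$ with $\int\phi_k\,d\nu<k(\Gamma+\epsilon)$, and choose a measurable minimizer $P(\omega)\in\mathcal S_k(\omega)$. The measure $\nu$ has finitely many ergodic components for $\theta^k$. Choose one, carried by a $\theta^k$-invariant set $\Omega'$ of positive measure, on which the mean of $\phi_k$ is less than $k(\Gamma+\epsilon)$. For $\omega\in\Omega'$, put
$$P_M(\omega)=P(\theta^{(M-1)k}\omega)\cdots P(\omega).$$

Let $\chi_1\ge\cdots\ge\chi_n$ be the Lyapunov exponents of this cocycle, with time measured by $Mk$. Define
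$$\Lambda_j=\lim_{M\to\infty}\frac{\ln\|\wedge^jP_M(\omega)\|}{Mk}=\chi_1+\cdots+\chi_j,\qquad\Lambda_Q=\lim_{M\to\infty}\frac{\ln\|P_M(\omega)\|_Q}{Mk}.$$
By Kingman's theorem for $\theta^k$ and $\theta^{-k}$, these limits are constant on $\Omega'$ and are unchanged if $P_M(\omega)$ is replaced by $P_M(\theta^{-Mk}\omega)$. Subadditivity and Birkhoff's theorem give
$$\sum_j\Lambda_j+K\sum_{Q\text{ tame}}\Lambda_Q^+<\Gamma+\epsilon. \tag{22}$$
Since $\sum_j\Lambda_j\ge-n^2B$, the choice of $K$ implies
$$\Lambda_Q\le\epsilon\qquad\text{for every tame }Q. \tag{23}$$

*Step 5: A large gap produces minors with no zeros.* Suppose $j<n$ and $\gamma=\chi_j-\chi_{j+1}>2\epsilon$. On $\Omega'$, let $E^+\oplus E^-$ be the Oseledets splitting into the $j$ fastest directions and the remaining directions. Choose measurable unit decomposable vectors $\xi$ and $\zeta$ spanning $\wedge^jE^+$ and $\wedge^j((E^-)^\perp)$, respectively.

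The top exponent $\Lambda_j$ on $H_j$ is simple, and its Oseledets line is $\mathbb R\xi$. The other Oseledets spaces sum to $\zeta^\perp$, so $\langle\zeta,\xi\rangle\ne0$. Both the restriction to $\zeta^\perp$ and the quotient by $\mathbb R\xi$ have top exponent $\Lambda_j-\gamma$. If $\Pi_\xi$ and $\Pi_\zeta$ are the orthogonal projections onto the two lines, then
$$\begin{aligned}\|\wedge^jP_M(\omega)\,(I-\Pi_{\zeta(\omega)})\|&\le e^{Mk(\Lambda_j-\gamma)+o(M)},\\ \|(I-\Pi_{\xi(\omega)})\wedge^jP_M(\theta^{-Mk}\omega)\|&\le e^{Mk(\Lambda_j-\gamma)+o(M)}.\end{aligned} \tag{24}$$

The claim of this step is that, for almost every $\omega\in\Omega'$,
$$\langle\zeta(\theta^m\omega),g\xi(\omega)\rangle\ne0\quad\text{whenever }m\ge1,\ \theta^m\omega\in\Omega',\ g\in\mathcal S_m(\omega). \tag{25}$$
Otherwise, for some fixed $m$, there is a set of positive measure on which some $g\in\mathcal S_m(\omega)$ makes this pairing zero. On that set consider
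$$Z_M=P_M(\theta^m\omega)\,g\,P_M(\theta^{-Mk}\omega)\in\mathcal S_{2Mk+m}(\theta^{-Mk}\omega).$$
With $\Pi_\zeta=\Pi_{\zeta(\theta^m\omega)}$ and $\Pi_\xi=\Pi_{\xi(\omega)}$, the zero pairing gives
$$\wedge^jg=(I-\Pi_\zeta)(\wedge^jg)+\Pi_\zeta(\wedge^jg)(I-\Pi_\xi).$$
By (24), $\|\wedge^jZ_M\|\le e^{Mk(2\Lambda_j-\gamma)+o(M)}$. Bound every other term of $\Psi(Z_M)$ by submultiplicativity. Then (22) yields
$$\limsup_{M\to\infty}\frac{\phi_{2Mk+m}(\theta^{-Mk}\omega)}{2Mk+m}\le\Gamma+\epsilon-\frac\gamma2<\Gamma$$
on a set of positive measure. But $\nu$ is invariant, so these quotients converge to $\Gamma$ in probability. This contradiction proves (25).

*Step 6: At such a gap, $\Lambda_j\le\epsilon$.* In the chain for $H_j$, let $l$ be the least index with $\xi\in W_l$. This index is constant on $\Omega'$ by ergodicity. Put $Q=W_l/W_{l-1}$.

The Oseledets spaces of the restriction of $P$ to $W_{l-1}$ lie in those of the full cocycle on $H_j$. Since $\xi\notin W_{l-1}$, it follows that $W_{l-1}\subset\zeta^\perp$ on $\Omega'$. Therefore
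$$\|P_M(\omega)\|_Q\ge\|P_M(\omega)\xi(\omega)\|\;\big|\langle\zeta(\theta^{Mk}\omega),\xi(\theta^{Mk}\omega)\rangle\big|.$$
By recurrence, the last factor is bounded away from zero along a subsequence. Thus $\Lambda_Q\ge\Lambda_j$. In view of (23), it remains to show that $Q$ is tame.

For $\omega\in\Omega$, define sets of nonzero decomposable vectors by
$$\begin{aligned}X(\omega)&=\{g\xi(\theta^{-m}\omega):m\ge0,\ \theta^{-m}\omega\in\Omega',\ g\in\mathcal S_m(\theta^{-m}\omega)\},\\ Y(\omega)&=\{g^T\zeta(\theta^m\omega):m\ge0,\ \theta^m\omega\in\Omega',\ g\in\mathcal S_m(\omega)\}.\end{aligned}$$
These sets are nonempty almost everywhere, and each has a countable dense family of measurable selections. They satisfy $X\subset W_l$ and $Y\perp W_{l-1}$. For $g\in\omega_0$, they also satisfy $gX(\omega)\subset X(\theta\omega)$ and $g^TY(\theta\omega)\subset Y(\omega)$.

Hence $W_{l-1}+\operatorname{span}X$ and $W_l\cap Y^\perp$ are invariant fields between $W_{l-1}$ and $W_l$. On $\Omega'$, the first contains $\xi$ and the second does not. Maximality of the chain gives
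$$W_{l-1}+\operatorname{span}X=W_l,\qquad W_l\cap Y^\perp=W_{l-1}.$$

One can therefore select, measurably, normalized elements $x_r(\omega)$ of $X(\omega)$ that form a basis of $Q(\omega)$, and normalized elements $y_s(\omega)$ of $Y(\omega)$ that form a basis of its dual. Equivalence of norms gives a finite measurable function $D\ge1$, independent of $m$, such that
$$\|g\|_Q\le D(\omega)D(\theta^m\omega)\max_{r,s}|\langle y_s(\theta^m\omega),gx_r(\omega)\rangle|,\qquad g\in\mathcal S_m(\omega).$$
By (25), each pairing on the right is a minor with no zero on $\mathcal S_m(\omega)$. The witness therefore satisfies
$$\|g_m(\omega)\|_Q\le C_nD(\omega)D(\theta^m\omega).$$
Since $\nu$ is invariant, $m^{-1}\ln^+\|g_m\|_Q\to0$ in probability. These functions are bounded by $nB$, so they also converge in $L^1$. Thus $Q$ is tame, and $\Lambda_j\le\epsilon$.

*Step 7: Conclusion.* Let $j$ be the first index with $\chi_j-\chi_{j+1}>2\epsilon$, or let $j=n$ if there is none. Step 6, or (23) for the tame factor $H_n$, gives $\Lambda_j\le\epsilon$. Hence $\chi_j\le\epsilon$. All earlier gaps are at most $2\epsilon$, so $\chi_1\le(2n-1)\epsilon$.

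On $\Omega'$, $a_{Mk}\le\ln\|P_M\|$. The almost everywhere constant limit of $a_m/m$ is therefore at most $(2n-1)\epsilon$. Since $\epsilon$ is arbitrary, (21) follows. ∎
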